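# Dataset Distillation with Fewer Points than Classes: Tight Accuracy Bounds for Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For kernel ridge regression (KRR) with $k$ classes and a surjective feature mapping, Chen, Huang and Weng showed that one distilled point per class is sufficient, and in general necessary, to reproduce the model's weights. We determine how much *accuracy* survives in the same setting with $m<k$ soft-labelled points. For any model whose top score is almost surely unique, $m$ points retain a fraction $(m+1)/k$ of the accuracy. On one explicit distribution they cannot retain more. For models whose scores are calibrated class probabilities, the worst-case loss of accuracy is much smaller: for every $1\le m<k$ it is

$$\Theta\Big(\min\Big\{1,\ \frac{1}{m+1}\log\frac{k}{m+1}\Big\}\Big).$$

A calibration error $\kappa$ adds at most $5\kappa$ to the upper bound. Thus, for calibrated models and small $\varepsilon\ge 2/k$, losing at most $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log(\varepsilon k))$ points in the worst case. This improves the bound $O(\varepsilon^{-2}\log k)$ given by low-coherence label embeddings. After noise coordinates of large variance are appended to the inputs, the lower bounds extend to every rotation-equivariant learner.

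## 1 Introduction

Dataset distillation [22] replaces a training set by a few synthetic examples that train an almost equally good model. Its budget is usually counted in images per class, and one per class is the customary minimum. With thousands of classes, this minimum is itself a large dataset.

Chen, Huang and Weng [1] gave the convention a theoretical basis. For linear ridge regression (LRR), and for KRR with a surjective feature mapping, they construct $k$ points that reproduce the weight matrix. They also observe that fewer points cannot reproduce a matrix of rank $k$. This argument concerns the weights, and a classifier with different weights may be just as accurate. Indeed, experiments with soft labels have reached good accuracy with fewer images than classes [20].

In this paper we find the worst-case trade-off between size and accuracy over the whole range $m<k$. Table 1 compares it with earlier results.

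**Table 1:** Worst-case number of distilled points for KRR with a surjective feature mapping. The second row applies [24] through Lemma 3.1. The last row holds for $2/k\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant.

| | Original model | Requirement | Points |
|---|---|---|---|
| Chen et al. [1] | any | same weights | $k$ |
| Zhang and Scott [24] | calibrated | accuracy loss $\le\varepsilon$ | $O(\varepsilon^{-2}\log k)$ |
| This paper | unique top score | fraction $\alpha\in(1/k,1]$ of the accuracy | exactly $\lceil\alpha k\rceil-1$ |
| This paper | calibrated | accuracy loss $\le\varepsilon$ | $\Theta(\varepsilon^{-1}\log(\varepsilon k))$ |

Our contributions are the following.

- In Sec. 4, we show that the bound of [1] can be lowered by exactly one point without loss of accuracy. In the worst case, each further point removed costs a $1/k$ fraction of the accuracy.
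- In Sec. 5.1, we give a closed-form distilled dataset that does much better for nearly calibrated models. For an exactly calibrated model with 1000 classes, 210 points multiply the error by at most 1.025.
- In Sec. 5.2, we prove a lower bound for calibrated models that matches our upper bound, up to an absolute constant, for every $m<k$. It holds even if the distiller knows the test distribution.
- In Sec. 6, we obtain the optimal irreducible error of squared-loss label embeddings. We also extend the lower bounds, on inputs padded with noise, to learners that train their features, such as fully connected networks under gradient descent.

## 2 Related works

**Theory of dataset distillation.** KRR entered dataset distillation through KIP [16]. Size bounds for linear and kernel models appear in [8, 10, 1], and [5] studies matching the loss over a class of regressors. Sucholutsky and Schonlau proposed using fewer points than classes [20]. They proved that soft-label nearest-neighbour rules can have more decision regions than prototypes [21]. We know of no earlier matching bounds on accuracy for $m<k$.

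**Label embedding.** Regression onto compressed labels is a standard approach to large label sets [6]. A consistent convex surrogate for the 0-1 loss needs $k-1$ dimensions [19], and Nueve et al. [17] study which distributions remain consistent in lower dimension. The closest quantitative result is by Zhang and Scott [24]. For an embedding of coherence $\mu$, their excess risk bound has an irreducible term of at most $2\mu/(1+\mu)$. Random embeddings in dimension $m$ have $\mu=O(\sqrt{\log k/m})$. The Welch bound forces $\mu=\Omega(m^{-1/2})$ for $m\le k/2$, so this worst-case guarantee cannot reach the rate proved here.

**Linear sketches.** Count-Min [3] estimates coordinates of a probability vector to within $\varepsilon$ from $O(\varepsilon^{-1}\log k)$ measurements, and it has been used in classification [11]. That guarantee uses a nonlinear decoder, which ridge regression cannot implement. We borrow the idea of estimates that never exceed the true value from Misra and Gries [13] and from Indyk, Narayanan and Woodruff [7]. Combining hashing with a code in each bucket also comes from the sketching literature. Our construction makes the estimate linear and controls the effect of miscalibration.

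Known lower bounds of order $s\log(k/s)$ concern recovering $s$ large coordinates [4, 9]. Deterministic point queries are treated in [14]. A classifier has an easier task, since it names only one nearly largest coordinate. Our proof uses the geometrically decaying layers of [4] and, like [18], a bound on mutual information. The additional step is to plant one coordinate in many independent copies of the layered noise.

## 3 Preliminaries

### 3.1 Dataset Distillation for KRR

Let $(x,y)$ be a test example in $\mathbb R^d\times[k]$, with $k\ge2$. A score function $f:\mathbb R^d\to\mathbb R^k$ predicts its largest coordinate, with ties going to the smallest index. Write $\operatorname{acc}(f)=1-\operatorname{err}(f)$ for the probability that the prediction is $y$. Logarithms are natural, $e_j$ is a standard basis vector, and $\Delta_k$ is the probability simplex in $\mathbb R^k$.

As in [1], the original model is $f(x)=W\phi(x)$, where $\phi:\mathbb R^d\to\mathbb R^p$. LRR is the case $\phi(x)=x$. A distilled dataset consists of $X_S\in\mathbb R^{d\times m}$ and $Y_S\in\mathbb R^{k\times m}$. For a fixed $\lambda_S\ge0$ it trains the model $f_S=W_S\phi$, where

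$$W_S=Y_S(\Phi^\top\Phi+\lambda_SI_m)^+\Phi^\top,\qquad \Phi=\phi(X_S).$$

The following is a variant of the construction in [1].

**Lemma 3.1.** *If $\phi$ is surjective, every $V\in\mathbb R^{k\times p}$ of rank at most $m$ equals $W_S$ for some $m$ distilled points. The same predictions can be obtained with labels in $\Delta_k$.*

### 3.2 Calibration and Low-Dimensional Rules

Let $\eta=\mathbb E[e_y\mid f(x)]$. The **calibration error** of $f$ is

$$\kappa(f)=\mathbb E\|f(x)-\eta\|_2,$$

and $f$ is **calibrated** if $\kappa(f)=0$. By Jensen's inequality,

$$\kappa(f)^2\le\mathbb E\big\|f(x)-\mathbb E[e_y\mid x]\big\|_2^2 .$$

The right side is the excess squared risk on one-hot labels. So $\kappa(f)$ is small whenever KRR solves its regression problem well.

An **$m$-dimensional rule** is a classifier $h(x)=\psi(Ax,\omega)$. Here $A$ is a matrix of rank at most $m$, $\psi$ is measurable, and $\omega$ is independent of $(x,y)$. LRR trained on any $m$ points is such a rule, because $\operatorname{rank}W_S\le m$. We prove our lower bounds for all $m$-dimensional rules.

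In the lower bounds, the original model is the population ridge or least-squares solution. The bounds on distilled models hold for every distilled dataset, whichever training sample produced it.

## 4 Dataset Distillation for Arbitrary Models

A simple way to save points is to give up on some classes. In the worst case this is exactly optimal.

**Theorem 4.1.** *Let $1\le m\le k-1$.*

1. *Suppose $\phi$ is surjective and the top score of $f$ is almost surely unique. Then some $m$ distilled points give $\operatorname{acc}(f_S)\ge\frac{m+1}{k}\operatorname{acc}(f)$. For $m=k-1$, all predictions can be preserved, even with ties.*
2. *Let $y$ be uniform on $[k]$, let $a_1,\dots,a_k$ be independent standard exponential variables independent of $y$, and put*
$$x=\mathbf 1-\sum_{i\ne y}a_ie_i\in\mathbb R^k.$$
*The population ridge solution has accuracy 1 for every regularization. Every $m$-dimensional rule has accuracy at most $(m+1)/k$.*

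*Proof sketch.* For part 1, keep the best $m+1$ classes and centre their scores. For part 2, the characteristic function of the observation given $y=j$ is affine in the $j$-th column of $A$. The confusion matrix of any rule therefore has rank at most $m+1$, and the trace of a stochastic matrix is at most its rank. Appendix A has the details. □

**Discussion.** The hard distribution has balanced classes, linearly separable labels and identity second-moment matrix. These properties therefore do not help. However, its ridge scores are far from class probabilities when $k$ is large. The next section shows that poor calibration is necessary for such an example.

## 5 Dataset Distillation for Calibrated Models

For $1\le m\le k-1$, define

$$\rho(k,m)=\min\Big\{1,\ \frac1{m+1}\log\frac k{m+1}\Big\}.$$

### 5.1 Analytical Construction

We distill to $W_S=MW$, where $M\in\mathbb R^{k\times k}$ has low rank. A low-coherence embedding makes all off-diagonal entries of $M$ small. We instead make them nonpositive and mostly zero.

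An **$(r,q)$-code** is a set of $q\ge3$ unit vectors $\theta_1,\dots,\theta_q\in\mathbb R^r$ that sum to zero and have pairwise inner products at most $1/2$. Choose an integer $B$ with $K=Bq\ge k$. Let $M^0\in\mathbb R^{K\times K}$ be block diagonal, with $B$ copies of the block

$$\big(2\langle\theta_a,\theta_b\rangle-1\big)_{a,b\in[q]}.$$

Draw a uniform permutation $\pi$ of $[K]$ and set

$$M_{ij}=M^0_{\pi(i),\pi(j)},\qquad i,j\in[k].\tag{1}$$

Then $\operatorname{rank}M\le B(r+1)$. For surjective $\phi$, Algorithm 1 gives $B(r+1)$ distilled points with $f_S=Mf$.

**Theorem 5.1.** *For every test distribution and score function $f$,*

$$\mathbb E_\pi\operatorname{err}(Mf)\le\Big(1+\frac{q+1}{Bq-1}\Big)\operatorname{err}(f)+5\kappa(f).$$

*Proof sketch.* The matrix $M$ has unit diagonal and nonpositive off-diagonal entries. Hence $M\eta\le\eta$ coordinatewise, so no class is ever overrated. It remains to bound how much the best class is underrated, and it loses score only to classes in its own block. A second-moment calculation handles $f-\eta$. See Appendix B.1. □

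**Example 5.1 (Root systems).** The normalized roots of $D_4$ form a $(4,24)$-code, and those of $E_8$ form an $(8,240)$-code [2]. Suppose $f$ is calibrated and $\phi$ is surjective.

- For $k=1000$, take $D_4$ and $B=42$. Then 210 points multiply the error by at most 1.025.
- For $k=20000$, take $E_8$ and $B=84$. Then 756 points multiply the error by at most 1.012.

Choosing the blocks according to the budget gives a bound for every $m$.

**Theorem 5.2.** *For $1\le m\le k-1$ there is a random matrix $M$ of rank at most $m$, whose law depends only on $k$ and $m$, such that for every test distribution and score function $f$,*

$$\mathbb E\operatorname{err}(Mf)\le\operatorname{err}(f)+960\,\rho(k,m)+5\kappa(f).$$

*In particular, if $f=W\phi$ with $\phi$ surjective, some $m$ distilled points satisfy this error bound.*

### 5.2 A Matching Lower Bound

Suppose $x\in\Delta_k$ and $\Pr(y=j\mid x)=x_j$. Then $f(x)=x$ is a population least-squares solution. It is calibrated and Bayes optimal.

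**Theorem 5.3.** *There is an absolute constant $c\in(0,1)$ with the following property. For every $1\le m\le k-1$, there is a distribution of the form above on which every $m$-dimensional rule $h$ satisfies*

$$\operatorname{err}(h)\ge\operatorname{err}(f)+c\,\rho(k,m).$$

*Proof sketch.* When $k/m$ is large, we superpose layers of $s$ random classes with geometrically decreasing weights. Entropy telescopes across the layers. As a result, $m$ measurements carry $O(m)$ information about the top layer, and only $O(m/s)$ about one of its members $J$.

We then add $L\asymp\log k/\log(k/s)$ independent copies that share $J$. Class $J$ now leads all others by $\Omega(1/s)$, while the information about it is $O(Lm/s)$. Identifying it therefore requires $m=\Omega(s\log(k/s))$.

When $k/m$ is bounded, we plant two competing classes and exchange their order by a shift in the kernel of $A$. See Appendix C. □

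Let $\mathcal E(k,m,\kappa)$ be the supremum of

$$\inf_{X_S,Y_S}\ \operatorname{err}(f_S)-\operatorname{err}(f)$$

over surjective feature mappings, test distributions and original models with $\kappa(f)\le\kappa$. The infimum is over datasets of size $m$.

**Corollary 5.3.1.** *The following hold with absolute constants.*

1. *$\mathcal E(k,m,0)=\Theta(\rho(k,m))$ for all $1\le m\le k-1$.*
2. *$\mathcal E(k,m,\kappa)=\Theta(\rho(k,m)+\kappa)$ for $1\le m\le k/2-1$ and $0\le\kappa\le1$.*
3. *For $2/k\le\varepsilon\le c/2$, the least $m\geq1$ with $\mathcal E(k,m,0)\le\varepsilon$ is $\Theta(\varepsilon^{-1}\log(\varepsilon k))$.*

## 6 Applications

### 6.1 An Implication for Label Embedding

A label embedding represents class $j$ by the $j$-th column of a matrix $G\in\mathbb R^{m\times k}$. One regresses onto these vectors with the squared loss and then decodes. Its *irreducible error* is the excess over the Bayes error when the regression function $G\,\mathbb E[e_y\mid x]$ is known exactly.

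**Corollary 6.1.** *For $1\le m\le k-1$, there is a data-independent random embedding, decoded by maximizing linear scores, whose expected irreducible error is $O(\rho(k,m))$ on every distribution. On some distribution, every embedding in $\mathbb R^m$ with every decoder has irreducible error $\Omega(\rho(k,m))$.*

This replaces the rate $\sqrt{\log k/m}$ of [24] by the optimal one. The two guarantees differ in form. Theirs holds for one fixed matrix with nearest-neighbour decoding. Ours holds in expectation over the embedding and uses a different decoder.

### 6.2 Learners That Train Their Features

Chen et al. [1] ask what changes when the feature mapping is learned. Call a learner **rotation-equivariant** if the law of its prediction is unchanged when one orthogonal map is applied to all training inputs and to the test input. Examples are KRR with a radial or dot-product kernel, and fully connected networks with i.i.d. centred Gaussian first-layer weights trained by gradient descent. The use of this symmetry for lower bounds goes back to [15, 23].

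**Theorem 6.2.** *Take the distribution of Theorem 4.1(2) or Theorem 5.3, and append $m+1$ independent $N(0,\sigma^2)$ coordinates to $x$. The accuracy of the population linear model is unchanged. For any rotation-equivariant learner trained on any $m$ points, the error bound of that theorem holds up to an additive $\sqrt k/\sigma$.*

On the first distribution, for instance, no such network trained on $m$ points exceeds accuracy $(m+1)/k+\sqrt k/\sigma$, whatever its width and depth.

## 7 Conclusion and Future Works

For KRR with surjective features, calibration governs how far below one point per class distillation can go. Without it, $k-1$ points are needed in the worst case, and accuracy falls linearly as points are removed. With it, the number needed for a fixed loss of accuracy grows only logarithmically in $k$.

Our results are worst-case bounds, and we report no experiments. The constants in Theorems 5.2 and 5.3 are far apart. It remains open to find the sharp constant, the joint dependence on $m$ and $\kappa$ when $m$ is close to $k$, and the corresponding trade-off for non-surjective feature mappings.

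# Appendices

**Algorithm 1** Distillation to $m=B(r+1)$ points

*Input:* $W$, a surjective $\phi$, $\lambda_S\ge0$, an $(r,q)$-code, and $B$ with $K=Bq\ge k$.

1. Let $U\in\mathbb R^{m\times K}$ have columns $e_b\otimes(\sqrt2\,\theta_a,1)$ for $b\in[B]$ and $a\in[q]$.
2. Let $\Sigma=I_B\otimes\operatorname{diag}(1,\dots,1,-1)$, so that $M^0=U^\top\Sigma U$.
3. Draw $\pi$, and let $U_\pi$ consist of columns $\pi(1),\dots,\pi(k)$ of $U$.
4. Set $\Phi=(U_\pi W)^\top$ and choose $X_S$ with $\phi(X_S)=\Phi$.

*Output:* $X_S$ and $Y_S=U_\pi^\top\Sigma\,(\Phi^\top\Phi+\lambda_SI_m)$.

## A Proofs for Arbitrary Models

**Proof of Lemma 3.1.** Factor $V=F\Phi^\top$ with $F\in\mathbb R^{k\times m}$ and $\Phi\in\mathbb R^{p\times m}$. Choose $X_S$ with $\phi(X_S)=\Phi$, and set $Y_S=F(\Phi^\top\Phi+\lambda_SI)$. The range of $\Phi^\top$ lies in the range of $\Phi^\top\Phi+\lambda_SI$, so $W_S=F\Phi^\top=V$.

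For small $t>0$, the columns of

$$\tfrac1k\mathbf 1_k\mathbf 1_m^\top+t\big(I-\tfrac1k\mathbf 1_k\mathbf 1_k^\top\big)Y_S$$

lie in $\Delta_k$. Using them as labels multiplies each score vector by $t$ and adds a multiple of $\mathbf 1$. No prediction changes. □

**Proof of Theorem 4.1.** *Part 1.* The $k$ numbers $\Pr(y=j,\ f\text{ predicts }j)$ sum to $\operatorname{acc}(f)$. Let $T$ index the largest $m+1$ of them. Let $\bar W$ be the mean of the rows $W_j$, $j\in T$. Define $V_j=W_j-\bar W$ for $j\in T$, and $V_j=0$ otherwise.

The rows indexed by $T$ sum to zero, so $\operatorname{rank}V\le m$. Suppose $j\in T$ is the unique top class of $f(x)$. Then coordinate $j$ of $V\phi(x)$ is positive and exceeds the other coordinates in $T$. Hence $V\phi$ also predicts $j$, and Lemma 3.1 gives the claim. If $m=k-1$, all scores are shifted equally, so all predictions are preserved.

*Part 2.* We have $\mathbb E[x\mid y]=e_y$ and $\mathbb E[xx^\top\mid y]=I$. The minimizer of $\mathbb E\|Wx-e_y\|_2^2+\lambda\|W\|_F^2$ is therefore $I/(k(1+\lambda))$. Almost surely $x_y=1>x_i$ for all $i\ne y$, so its accuracy is 1.

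Now take a rule $h=\psi(Ax,\omega)$, and let $v_1,\dots,v_k$ be the columns of $A$. Observing $Ax$ is equivalent to observing $\sum_{i\ne y}a_iv_i$. Let $\mu_j$ be the law of this sum given $y=j$. Its characteristic function is

$$\hat\mu_j(t)=\big(1-\mathrm i\langle t,v_j\rangle\big)\prod_{l=1}^k\big(1-\mathrm i\langle t,v_l\rangle\big)^{-1}.$$

Consequently, $\sum_jw_j\mu_j=0$ whenever $\mathbf 1^\top w=0$ and $Aw=0$. (Simplex splines satisfy analogous linear relations [12].)

Let $Q_{lj}=\Pr(h=l\mid y=j)$. This is the integral against $\mu_j$ of a bounded function that depends only on $l$. Hence $Qw=0$ for all such $w$, and $\operatorname{rank}Q\le m+1$.

Thus $Q$ has at most $m+1$ nonzero eigenvalues, counted with multiplicity. Since $Q$ is column-stochastic, each has modulus at most 1. We conclude that $\operatorname{acc}(h)=\operatorname{tr}Q/k\le(m+1)/k$. □

## B Proofs of the Upper Bounds

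### B.1 Proof of Theorem 5.1

Write $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$.

**Lemma B.1.** *Let $K\geq k$. Suppose $M^0\in\mathbb R^{K\times K}$ has unit diagonal and nonpositive off-diagonal entries with average $-\beta$. Define $M$ by (1). If $\mathbb E_\pi\operatorname{osc}(M\delta)\le5\|\delta\|_2$ for all $\delta\in\mathbb R^k$, then*

$$\mathbb E_\pi\operatorname{err}(Mf)\le(1+\beta)\operatorname{err}(f)+5\kappa(f).$$

*Proof.* Condition on $f(x)$ and put $\delta=f(x)-\eta$. Let $j^*$ maximize $\eta_j$, and let $\hat j$ be the prediction of $Mf$. Since $\eta\ge0$, we have $M\eta\le\eta$. Since $\hat j$ maximizes $M\eta+M\delta$,

$$\eta_{\hat j}\ge(M\eta)_{\hat j}\ge(M\eta)_{j^*}-\operatorname{osc}(M\delta).$$

Each off-diagonal entry of $M$ has mean $-\beta$. Therefore $\mathbb E_\pi(M\eta)_{j^*}=\eta_{j^*}-\beta(1-\eta_{j^*})$, and

$$\mathbb E_\pi[1-\eta_{\hat j}]\le(1+\beta)(1-\eta_{j^*})+5\|\delta\|_2.$$

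Now average over $f(x)$. Any prediction $j$ that is a function of $f(x)$ has error $\mathbb E[1-\eta_j]$. So the left side becomes $\mathbb E_\pi\operatorname{err}(Mf)$, and $\mathbb E[1-\eta_{j^*}]\le\operatorname{err}(f)$. □

The matrix $M^0$ of Sec. 5.1 has unit diagonal and nonpositive off-diagonal entries. Every row sums to $-q$, because $\sum_a\theta_a=0$. Hence $\beta=(q+1)/(K-1)$. It remains to check the oscillation condition.

Pad $\delta$ with zeros to length $K$, and let $\bar\delta$ be the mean of the padded vector. Define $g\in\mathbb R^K$ by $g_{\pi(i)}=\delta_i-\bar\delta$. Then $\|g\|_2\le\|\delta\|_2$, and

$$(M\delta)_i=(M^0g)_{\pi(i)}-q\bar\delta\qquad(i\in[k]).$$

Use the factorization $M^0=U^\top\Sigma U$ from Algorithm 1. The matrix $\Sigma$ is orthogonal. Two columns of $U$ have squared distance at most 8 within a block, and exactly 6 across blocks. So

$$\operatorname{osc}(M\delta)\le\operatorname{osc}(M^0g)\le\sqrt8\,\|Ug\|_2.$$

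The vector $g$ is a uniformly permuted vector with zero sum, so $\mathbb E[gg^\top]=\frac{\|g\|_2^2}{K-1}\big(I-\frac1K\mathbf 1\mathbf 1^\top\big)$. Also $\|U\|_F^2=3K$ and $\|U\mathbf 1\|_2^2=Bq^2=Kq$. As $q\ge3$,

$$\mathbb E\|Ug\|_2^2=\frac{3K-q}{K-1}\|g\|_2^2\le3\|\delta\|_2^2.$$

Therefore $\mathbb E_\pi\operatorname{osc}(M\delta)\le\sqrt{24}\,\|\delta\|_2$, and Lemma B.1 applies. □

### B.2 Proof of Theorem 5.2

Put $R=k/(m+1)$. If $\rho=1$, the claim holds with $M=0$. So assume $\rho=(\log R)/(m+1)$.

**Case 1: $m=k-1$.** The matrix $M=I-\frac1k\mathbf 1\mathbf 1^\top$ preserves all predictions.

**Case 2: $k/2\le m\le k-2$.** Let $M^0\in\mathbb R^{k\times k}$ be block diagonal, with $k-m$ blocks $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and an identity block of size $2m-k$. Its rank is $m$. Its rows have norm at most $\sqrt2$, so $\operatorname{osc}(M\delta)\le2\sqrt2\|\delta\|_2$. Using $\log R\ge1-1/R=(k-m-1)/k$,

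$$\beta=\frac{2(k-m)}{k(k-1)}\le\frac{4(k-m-1)}{k(m+1)}\le4\rho.$$

Lemma B.1 gives the claim.

**Case 3: $m<k/2$.** Here $R\ge3/2$. Let $r=\max\{96,\lceil16\log R\rceil\}$. Then

$$r+1\le240\log R,\qquad e^{r/16}\ge\max\{R,\ 2(r+1)\}.$$

If $m\le r$, then $240\rho\ge1$ and $M=0$ suffices. Otherwise let $B=\lfloor m/(r+1)\rfloor\ge1$. Since $m+1\le(B+1)(r+1)$, we have $B\ge(m+1)/(2(r+1))$.

We obtain a code by the Gilbert–Varshamov argument. Take a maximal subset of $\{\pm r^{-1/2}\}^r$ that is closed under negation and has pairwise inner products at most $1/2$. By maximality, every point of the cube has inner product above $1/2$ with some member. By Hoeffding's inequality, each member accounts for at most a fraction $e^{-r/8}$ of the cube. So the subset is an $(r,q)$-code with $q\ge e^{r/8}\ge2(r+1)R$.

It follows that $Bq\ge k$ and $B(r+1)\le m$. Theorem 5.1 applies, with

$$\frac{q+1}{Bq-1}\le\frac2B\le\frac{4(r+1)}{m+1}\le960\rho.$$

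In every case, some realization of $M$ has error at most the expectation. Lemma 3.1 turns it into a distilled dataset. □

## C Proofs of the Lower Bounds

Let $\nu=m+1$. We construct a random nonnegative vector $z$ and put $x=z/\|z\|_1$.

Consider an $m$-dimensional rule $h$. By conditioning on $\omega$, we may assume it is deterministic. Enlarge the row space of its matrix to a $\nu$-dimensional space containing $\mathbf 1$. From now on, $A\in\mathbb R^{\nu\times k}$ has orthonormal rows spanning this larger space. Since $\|z\|_1=\mathbf 1^\top z$, the rule is a function of $Az$. Its excess error is

$$\mathcal R=\operatorname{err}(h)-\operatorname{err}(f)=\mathbb E\,\frac{\max_jz_j-z_h}{\|z\|_1}.$$

The laws of $z$ below do not depend on the rule.

### C.1 Many Classes per Point

**Proposition C.1.** *Let $s\ge1$ be an integer with $k\ge120s$ and $\nu\le\frac s{28}\log\frac ks$. There is a law of $z$ under which every rule has $\mathcal R\ge1/(16s)$.*

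*Proof.* **Step 1: layered noise.** Let $T=\lceil9\log k\rceil$. Let $N_0$ be uniform on $[0,1/k]^k$. For $0\le t<T$ and $i\in[s]$, let $J_{t,i}$ be uniform on $[k]$. All these variables are independent. Define

$$D_t=\sum_{i=1}^se_{J_{t,i}},\qquad N_{t+1}=\tfrac12(N_t+D_t).$$

By induction, $\|N_t\|_1\le s$.

Write $H$ for differential entropy and $\mathrm I$ for mutual information. By the Cauchy–Binet formula, the squared $\nu\times\nu$ minors of $A$ sum to 1. One minor therefore has absolute value at least $k^{-\nu/2}$. Conditioning on the coordinates of $N_0$ outside that minor shows that $AN_0$ has density at most $k^{3\nu/2}$. Hence

$$H(AN_0)\ge-\tfrac32\nu\log k.$$

Each $AN_t$ has bounded density and bounded support, so its entropy is finite. The coordinates of $AN_T$ lie in $[-s,s]$, so $H(AN_T)\le\nu\log(2s)\le\nu\log k$.

Since $N_t$ is independent of $J_{t,1},\dots,J_{t,s}$,

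$$\mathrm I\big(J_{t,1},\dots,J_{t,s};A(N_t+D_t)\big)=H(AN_{t+1})+\nu\log2-H(AN_t).$$

The sum over $t$ telescopes. The average over $0\le t<T$ is thus at most $\nu(\log2+2.5/9)\le\nu$.

The indices $J_{t,i}$ are independent, so their individual informations sum to at most the joint information. By symmetry, the individual informations are equal. Let $\tau$ be independent and uniform on $\{0,\dots,T-1\}$, and put $J=J_{\tau,1}$ and $V=N_\tau+D_\tau$. Then $J$ is uniform and independent of $\tau$, so

$$\mathrm I(J;AV)\le \mathrm I(J;AV\mid\tau)\le\nu/s.\tag{2}$$

**Step 2: planting a leading class.** Set

$$L=\Big\lceil\frac{4\log(4k)}{\log(k/s)}\Big\rceil\le\frac{7\log k}{\log(k/s)},$$

where the inequality uses $k\ge120$. Given $J$, draw $V^{(1)},\dots,V^{(L)}$ independently from the conditional law of $V$. Let $z=\sum_lV^{(l)}$. Then $z_J\ge L$ and $\|z\|_1\le2sL$.

By data processing, conditional independence and (2),

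$$\mathrm I(J;Az)\le\sum_{l=1}^L\mathrm I(J;AV^{(l)})\le\frac{L\nu}s\le\frac14\log k.$$

Fano's inequality gives

$$\Pr(h=J)\le\frac14+\frac{\log2}{\log k}\le\frac12.\tag{3}$$

**Step 3: all other classes are light.** Condition on $J$ and on the $L$ values of $\tau$. Each $V^{(l)}-e_J$ is nonnegative, has exchangeable coordinates, and has $\ell_1$ norm at most $2s$. For $i\ne J$, the coordinate $z_i$ therefore has mean at most $2sL/k$. By construction, it is a sum of independent $[0,1]$-valued variables.

The Chernoff bound $\Pr(Z\ge a)\le(e\,\mathbb EZ/a)^a$ and the inequality $(4e)^2\le120\le k/s$ give

$$\Pr(z_i\ge L/2)\le(4es/k)^{L/2}\le(s/k)^{L/4}\le\frac1{4k}.$$

By a union bound and (3), with probability at least $1/4$ we have both $h\ne J$ and $z_i<L/2$ for all $i\ne J$. On this event, $(z_J-z_h)/\|z\|_1\ge1/(4s)$. □

### C.2 Few Classes per Point

**Proposition C.2.** *There is a law of $z$ under which every rule has $\mathcal R\ge(k-\nu)/(32000k^2)$.*

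*Proof.* Let $\xi_1,\dots,\xi_k$ be independent with density $g(t)=2\sin^2(\pi t)$ on $[0,1]$. Extended by zero, $g$ is continuously differentiable on $\mathbb R$. It satisfies $g\ge1$ on $[1/4,3/4]$, $\int g'=0$, and $\int_0^1(g')^2/g=4\pi^2$.

Independently choose a uniform pair $a\ne b$ in $[k]$, and put $z=\xi+e_a+e_b$. Then $\|z\|_1\le2k$.

Fix $(a,b)$ and write $\operatorname{reg}(\xi)=\max_jz_j-z_h$. The largest coordinate of $z$ is $a$ or $b$. If $h$ is not the better of these two, then $\operatorname{reg}(\xi)\ge|\xi_a-\xi_b|$.

Let $\Pi$ be the orthogonal projector onto $\ker A$, and let $\ell=\|\Pi(e_a-e_b)\|_2^2\le2$. We claim that

$$\mathbb E_\xi\operatorname{reg}(\xi)\ge\ell/32000.\tag{4}$$

Assume $\ell>0$. Put

$$w=\frac{\Pi(e_a-e_b)}{10\sqrt\ell},\qquad \gamma=w_a-w_b=\frac{\sqrt\ell}{10},$$

so that $\|w\|_2=1/10$. Define

$$\Omega=\{\xi\in\mathbb R^k:\ 0.5\le\xi_b\le0.6,\ \ \gamma/4\le\xi_b-\xi_a\le3\gamma/4\}.$$

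Suppose $\xi\in\Omega$ and both $\xi$ and $\xi+w$ lie in $[0,1]^k$. At $\xi$, class $b$ beats $a$ by at least $\gamma/4$. At $\xi+w$, class $a$ beats $b$ by at least $\gamma/4$. The rule gives the same answer at both points, because $Aw=0$. Hence $\operatorname{reg}(\xi)+\operatorname{reg}(\xi+w)\ge\gamma/4$. Writing $G$ for the density of $\xi$, we obtain

$$2\,\mathbb E_\xi\operatorname{reg}(\xi)\ge\frac\gamma4\int_\Omega\min\{G(\xi),G(\xi+w)\}\,d\xi.$$

On $\Omega$, the four numbers $\xi_a,\ \xi_b,\ \xi_a+w_a,\ \xi_b+w_b$ lie in $[1/4,3/4]$, where $g\ge1$. The allowed pairs $(\xi_a,\xi_b)$ form a region of area $\gamma/20$. So the integral is at least $\frac\gamma{20}(1-\mathrm{TV})$. Here $\mathrm{TV}$ is the total variation distance between the law of the other $k-2$ coordinates and its shift by the corresponding part of $w$.

Integrating the derivative of their density along the shift, and then applying Cauchy–Schwarz, gives

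$$\mathrm{TV}\le\frac12\,\mathbb E\Big|\sum_{i\ne a,b}w_i\frac{g'(\xi_i)}{g(\xi_i)}\Big|\le\pi\|w\|_2<\frac12.$$

Therefore $\mathbb E_\xi\operatorname{reg}(\xi)\ge\gamma^2/320$, which is (4).

Finally, $\mathbb E[(e_a-e_b)(e_a-e_b)^\top]=\frac2{k-1}\big(I-\frac1k\mathbf 1\mathbf 1^\top\big)$. Since $\Pi\mathbf 1=0$ and $\operatorname{tr}\Pi=k-\nu$, we get $\mathbb E\ell=2(k-\nu)/(k-1)$. Averaging (4) over $(a,b)$ and dividing by $2k$ completes the proof. □

### C.3 Proofs of Theorem 5.3 and Corollary 5.3.1

**Proof of Theorem 5.3.** Let $R=k/\nu$.

If $R\ge1100$, take $s=\lceil56\nu/\log R\rceil$. As $\log R>7$, we have $s\le8\nu$, and so $k/s\ge R/8\ge\max\{120,\sqrt R\}$. Thus $\frac s{28}\log\frac ks\ge\nu$, and Proposition C.1 applies. Since $s\le57/\rho$, it gives $\mathcal R\ge\rho/912$.

If $R<1100$, then

$$\rho\le\frac{R-1}\nu=\frac{k-\nu}{\nu^2}\le1100^2\,\frac{k-\nu}{k^2},$$

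and Proposition C.2 gives the claim. □

**Proof of Corollary 5.3.1.** Part 1 and the upper bound in part 2 follow from Theorems 5.2 and 5.3.

For the lower bound in part 2, we already have $\mathcal E(k,m,\kappa)\ge c\rho$. It suffices to show also that $\mathcal E(k,m,\kappa)\ge\kappa/2$. Work in $\mathbb R^{k+1}$. With probability $\kappa$, draw an example from Theorem 4.1(2) and append a zero coordinate. Otherwise use the input $e_{k+1}$ with label 1.

The matrix $W=[\,I/k\ \ e_1\,]$ is a least-squares solution and has error 0. On the first component, $\mathbb E\|x/k-e_y\|_2^2=1-1/k$. On the second, the fit is exact. By Jensen's inequality, $\kappa(f)\le\mathbb E\|f(x)-e_y\|_2\le\kappa$. By Theorem 4.1(2), every $m$-dimensional rule has error at least $\kappa(1-\nu/k)\ge\kappa/2$.

For part 3, let $u=\varepsilon k\ge2$ and take $\nu=\lceil960\,\varepsilon^{-1}\log u\rceil$. If $\nu\ge k$, then $k-1$ points suffice by Theorem 4.1. Otherwise $k/\nu\le u$, so $960\rho\le\varepsilon$ and Theorem 5.2 applies.

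Conversely, suppose $\nu\le\frac c4\varepsilon^{-1}\log u$. Then $k/\nu\ge u/\log u\ge\sqrt u$. Hence $c\rho\ge\min\{c,2\varepsilon\}>\varepsilon$, and Theorem 5.3 shows that $\nu-1$ points do not suffice. □

## D Proofs for the Applications

**Proof of Corollary 6.1.** Factor the matrix of Theorem 5.2 as $M=FG$ with $G\in\mathbb R^{m\times k}$. Embed the labels with $G$, and decode $v\in\mathbb R^m$ as the largest coordinate of $Fv$. The score function $\mathbb E[e_y\mid x]$ is calibrated and Bayes optimal, so Theorem 5.2 gives the upper bound.

On the distribution of Theorem 5.3, the regression function of any embedding $G$ is $Gx$. Every decoder then yields an $m$-dimensional rule, which gives the lower bound. □

**Proof of Theorem 6.2.** Write the padded input as $\tilde x=(x,0)+\sigma g$, where $g$ is standard Gaussian on the last $m+1$ coordinates. These coordinates are centred and independent of $(x,y)$, so the population linear model gives them zero weight.

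Let $E$ be the span of the distilled inputs, and let $P_E$ be the orthogonal projector onto it. Since $\dim E\le m$, there is a unit vector $v\perp E$ supported on the last $m+1$ coordinates.

Orthogonal maps that fix $E$ pointwise leave the training set unchanged. So the learner's prediction at $\tilde x$ has the same law as its prediction at

$$P_E\tilde x+\sqrt{\big(\|\tilde x\|_2^2-\|P_E\tilde x\|_2^2\big)_+}\;v.$$

It is therefore a randomized function of the pair $(P_E\tilde x,\|\tilde x\|_2^2)$.

Write $g=g_0+\zeta v$, where $g_0\perp v$ and $\zeta\sim N(0,1)$ is independent of $(x,y,g_0)$. Then

$$P_E\tilde x=P_E(x,0)+\sigma P_Eg_0,\qquad\|\tilde x\|_2^2=\sigma^2\big(\|g_0\|_2^2+\zeta^2+\|x\|_2^2/\sigma^2\big).$$

The density of $\zeta^2$ is decreasing on $(0,\infty)$. Hence, for $t\geq0$, the total variation distance between the laws of $\zeta^2$ and $\zeta^2+t$ equals $\Pr(\zeta^2\le t)\le\sqrt t$.

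Condition on $(x,y,g_0)$ and delete the term $\|x\|_2^2/\sigma^2$. After averaging, this changes the accuracy by at most $\mathbb E\|x\|_2/\sigma$, which is at most $\sqrt k/\sigma$ for both distributions. The modified prediction depends only on $P_E(x,0)$ and on independent randomness. It is an $m$-dimensional rule, so Theorem 4.1(2) or Theorem 5.3 applies to it. □
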